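# Misspecified Linear Bandits with Random Deviations: A Fourth-Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with $N$ arms, $d$ features and horizon $T$ in which every expected reward is shifted by an independent random deviation of unknown scale, as happens when features are noisy. Against arbitrary deviations, no algorithm can combine $\sqrt{dT}$ regret on linear instances with $\sqrt{NT}$ regret elsewhere. Ghosh, Chowdhury and Gopalan obtained a guarantee of this type by assuming that the deviation is non-sparse and bounded away from zero. We show that for random deviations the deciding factor is the tail of their law. With a finite fourth moment, one algorithm attains both rates, at every scale of deviation. For every symmetric law with finite variance and an infinite moment of order below four, any algorithm loses a polynomial factor. If the kurtosis is at most $\kappa$, the least regret on linear instances that is compatible with $\sqrt{NT}$ regret at all scales is $\sqrt{\min\{\kappa d,N\}\,T}$, up to logarithmic factors. These results follow from a general lower bound and a matching algorithm, which tests for linearity only among the arms that still look good.

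## 1 Introduction

An unstructured bandit with $N$ arms can be played with regret $\tilde O(\sqrt{NT})$, for instance by UCB (Auer, Cesa-Bianchi and Fischer 2002). If the expected rewards are linear in $d$ known features, OFUL has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori, Pál and Szepesvári 2011), and phased elimination has regret $\tilde O(\sqrt{dT})$. A learner who is unsure of the features would like the linear rate when they are right and the UCB rate when they are wrong.

Ghosh, Chowdhury and Gopalan (2017), henceforth GCG, showed that one perturbed arm makes this impossible. They then designed an algorithm, RLB, for deviations that are large and spread over most arms. Their motivation for such deviations was noise in the features. Noise, however, comes at every scale. It can be too weak for an initial test to detect and still strong enough to change the best arm.

This leaves two questions. (a) Under random deviations, can the separation from linearity be dropped altogether? (b) If this depends on the law of the deviations, which laws allow it, and what do the others cost?

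| Deviation | Least regret on linear instances |
|---|---|
| Arbitrary (previously known) | $\sqrt{NT}$ |
| Any fixed law with finite fourth moment | $\sqrt{dT}$ |
| All laws with kurtosis at most $\kappa$ | $\sqrt{\min\{\kappa d,N\}\,T}$ |
| Student's $t$ with $2<\nu<4$ degrees of freedom | $\sqrt{dT}\,(N/d)^{2/\nu-1/2}$ |

*Table 1: The cost of guaranteeing $\tilde O(\sqrt{NT})$ regret at every scale of deviation. Entries are worst-case over features and tight up to logarithmic factors.*

**Overview of results.**

1. We attach to each symmetric law an effective number of arms $D$. We prove that regret $B$ on linear instances forces regret of order $DT/B$ at some scale of deviation, until the regret becomes linear (Theorem 1). The main step is a lower bound for adaptive tests of linearity (Lemma 1).
2. We show that RLB has regret $\Omega(T^{2/3})$ under Gaussian deviations of unknown scale, however long its test runs (Theorem 2).
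3. We give an algorithm that attains the trade-off of Theorem 1 without knowing the law or the scale (Theorem 3). The two bounds match under a mild regularity condition on the tail. They yield Table 1 and the fourth-moment threshold (Corollaries 1–3).

**Related work.** For arbitrary deviations, the regret $B$ on linear instances and the worst-case regret $R$ lie on the frontier $BR\approx NT$. The lower bound is Theorem 24.4 of Lattimore and Szepesvári (2020), related to the Pareto frontier of Lattimore (2015). Cutkosky, Das and Purohit (2020) give a matching algorithm. We determine the quantity that replaces $N$ when deviations are random.

Deviations bounded by $\varepsilon$ cost an additional $\varepsilon\sqrt d\,T$ in the worst case (Lattimore, Szepesvári and Weisz 2020; Foster et al. 2020). Liu et al. (2024) treat deviations bounded in proportion to the gaps. The closest model to ours is that of Zhu and Kveton (2022), who add an independent random effect to each arm. They assume a known Gaussian law and prove a Bayes regret bound of order $\sqrt{(d+N)T}$, which keeps its dependence on $N$ as the effects vanish.

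Repeated testing is used for model selection by Chatterji, Muthukumar and Bartlett (2020) and by Foster, Krishnamurthy and Luo (2019). Their tests rely on fresh, diverse contexts, which a fixed arm set does not provide. Lattimore (2017) uses a kurtosis bound to adapt to an unknown scale, but his bound concerns the reward noise of each pull. Here the reward noise is sub-Gaussian, and the deviations persist. To our knowledge, neither the trade-off for random deviations nor a moment threshold has appeared before.

## 2 Setup & Preliminaries

Let $1\le d\le N\le T$ and $N\ge3$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log T$. Arm $i$ has a known feature vector $x_i\in\mathbb R^d$ and expected reward

$$\mu_i=\langle x_i,\theta\rangle+\epsilon_i,\qquad \epsilon_i=\sigma\xi_i .$$

The unknown parameter $\theta$ is fixed and satisfies $\max_i|\langle x_i,\theta\rangle|\le1$. The $\xi_i$ are drawn once, independently, from a law $F$ with mean zero and finite positive variance. For example, if the true features are $x_i+\zeta_i$ with i.i.d. centred errors $\zeta_i$, then $\epsilon_i=\langle\zeta_i,\theta\rangle$.

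Put $M=(\mathbb E\max_{i\le N}\xi_i^2)^{1/2}$. The unknown scale $\sigma$ ranges over $[0,1/M]$, so that $\mathbb E\|\epsilon\|_\infty^2\le1$. This is the analogue of bounded rewards.

Given $\mu$, rewards are independent and 1-sub-Gaussian, with a law that depends only on the arm and its mean. Our lower bounds use standard Gaussian reward noise. If $I_t$ is the arm pulled at time $t$, the regret is $\mathrm{Reg}=\sum_{t\le T}(\max_i\mu_i-\mu_{I_t})$. For a given algorithm and given features, define

$$B=\sup_\theta\ \mathbb E_{\theta,\sigma=0}\,\mathrm{Reg},\qquad R=\sup_{\theta,\sigma}\ \mathbb E_{\theta,\sigma}\,\mathrm{Reg}.$$

The expectation includes the draw of $\xi$. Note that $R\ge B$.

For real $j\ge1$, let

$$w(j)=\min\{j\sqrt d,\ j+d\},\qquad q_j=\max\{t\ge0:\mathbb P(|\xi|\ge t)\ge1/j\}.$$

Thus $q_j$ is the magnitude reached by one arm in $j$. Our tests need about $w(j)/q^2$ pulls to notice that one arm in $j$ deviates by $q$.

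**Definition 1 (Effective number of arms).** For symmetric $F$ with $q_N>0$, set

$$D=\inf_{1\le j\le 2N,\ q_j>0}\ w(j)\,\frac{q_N^2}{q_j^2},\qquad \gamma=\frac{M}{q_N}.$$

For any $F$, call a pair $j\ge1$, $q>0$ *admissible* if $\mathbb P(|\xi_1-\xi_2|\ge q)\ge1/(2j)$, and set

$$\bar D=\min\Big\{N,\ \inf_{(j,q)\text{ admissible}}w(j)\big(1+M^2/q^2\big)\Big\}.$$

The lower bound uses $D$ and the upper bound uses $\bar D$. For symmetric laws,

$$\gamma\ge\tfrac12,\qquad D\le2N,\qquad \bar D\le4\gamma^2D. \tag{1}$$

Indeed, some $|\xi_i|$ reaches $q_{2N}$ with probability at least $1-e^{-1/2}>1/3$, so $q_j^2\le3M^2$ for $j\le2N$. Also $D\le w(N)$, and symmetry makes $(j,q_j)$ admissible whenever $q_j>0$.

## 3 Lower Bound for Linear Bandit Algorithms under Random Deviation

**Theorem 1.** *Let $d\ge2$, and let $F$ be symmetric with $q_N>0$. There are features for which every algorithm, even one that knows $F$, satisfies*

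$$R\ \ge\ c\,T\,\min\Big\{\frac1\gamma,\ \frac{D}{B\log^2N}\Big\}.$$

All proofs are in the appendix.

**Proof sketch.** Start from a linear instance in which one arm leads the others by about $h$. An algorithm with regret $B$ can pull the others only about $B/h$ times. Now add deviations, scaled so that the largest of them is about $h$. With constant probability, the leader is no longer optimal.

In GCG's argument, the learner only has to miss one arm. Here it must also miss the many smaller deviations, since they would reveal that the model is wrong. We hide them behind a Gaussian parameter and nearly orthogonal features. Any test must then cancel the parameter by combining many arms, and so needs about $D/h^2$ pulls. This exceeds $B/h$ when $h$ is below $D/B$.

## 4 Performance of RLB Under Random Deviation

RLB pulls arms $1,\dots,d+1$ in turn, $k$ times each. On the basis of these samples, it commits to OFUL or to UCB. GCG choose $k$ according to the assumed separation. When there is no separation, no choice works.

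**Theorem 2.** *Let $F$ be standard Gaussian, let $d=1$, and let $T$ be large enough. There are features with the following property. For any $k$, and any decision rule that selects OFUL with probability at least $1/2$ on every linear instance, RLB has $R\ge cT^{2/3}$.*

***Summary:*** RLB may spend its test on poor arms, where each pull has constant cost. Yet a small deviation can change the winner only among arms with small gaps. Those arms are cheap to pull, and their deviations have the same law as all the others. The test should therefore follow the good arms.

## 5 A Linear Bandit Algorithm Robust to Random Deviations

Our algorithm, Phased RLB, takes one parameter, a testing budget $b>0$. It combines phased elimination, as in Lattimore, Szepesvári and Weisz (2020), with two tests. Let $L=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$. In phase $r$, put

$$\Delta_r=2^{-r},\qquad \delta_r=\max\{\Delta_r,\sqrt{N/T}\},\qquad n_r=b/\delta_r .$$

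The active arms form two sets. Arms in the *pool* $A_r$ are estimated through their features, and arms in $U$ are estimated individually. Each test and each estimate uses fresh pulls. All selections of arms below follow fixed deterministic rules.

### Step 1: Choice of a spanner

If $|A_r|\le2dL$, let $S_r=A_r$. Otherwise choose $S_r\subset A_r$ with $|S_r|\le3d$ such that every $a\in A_r$ has a representation

$$x_a=\sum_{s\in S_r}\alpha_{a,s}x_s,\qquad\|\alpha_a\|_2\le1 .$$

Such a set is a volumetric spanner (Hazan and Karnin 2016). One of size $3d$ exists for any finite family in $\mathbb R^d$ and can be found in polynomial time (Bhaskara, Mahabadi and Vakilian 2023, Theorem 3.6).

Move $S_r$ into $U$, and let $A_r'=A_r\setminus S_r$. Since spanner arms leave the pool, the deviations of the arms remaining in it never influence an elimination.

### Step 2: Hypothesis tests on the pool

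This step is skipped if $A_r'$ is empty.

*Residual tests.* For each $g\in\{1,2,4,\dots\}$ with $g<2\min\{n_r,N\}$, take the first $\min\{g,|A_r'|\}$ arms of $A'_r$. Pull each of them, and each arm of $S_r$, $\lceil n_r/(g+d)\rceil$ times. With $\bar y$ denoting the sample means, raise an alarm if some chosen arm has

$$|\bar y_a-\langle\alpha_a,\bar y_{S_r}\rangle|>3t_g,\qquad t_g=\sqrt{L(g+d)/n_r}.$$

*Energy tests.* Take $L$ disjoint groups of $2d$ arms from $A_r$. For a group $G$, let $\Pi$ be the orthogonal projection of $\mathbb R^G$ onto the orthogonal complement of $\{(\langle x_a,\theta'\rangle)_{a\in G}:\theta'\in\mathbb R^d\}$. Form two vectors of sample means $\bar y,\bar y'$, each from $\lceil n_r/d\rceil$ pulls per arm. Raise an alarm if

$$\langle\Pi\bar y,\bar y'\rangle>4t_*,\qquad t_*=Ld^{3/2}/n_r .$$

The residual test is a many-arm version of the test in RLB. The energy test is a standard quadratic test; compare Ingster and Suslina (2003) and Kong and Valiant (2018).

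### Step 3: Elimination

Pull each arm of $U$ exactly $L/\Delta_r^2$ times, and let $\hat\mu_a$ be its sample mean. For $a\in A'_r$, set $\hat\mu_a=\langle\alpha_a,\hat\mu_{S_r}\rangle$. Delete from $U$ and $A_r'$ every arm whose estimate is more than $4\Delta_r$ below the largest estimate. What remains of $A_r'$ is $A_{r+1}$.

> **Algorithm 1: Phased RLB**
>
> 1. Set $A_1=\{1,\dots,N\}$, $U=\emptyset$ and $r=1$.
> 2. Move a spanner from the pool into $U$ (Step 1).
> 3. Run the tests (Step 2). On an alarm, start UCB afresh on all $N$ arms and run it until time $T$.
> 4. Otherwise eliminate (Step 3), increase $r$, and return to line 2. Stop at time $T$.

## 6 Regret Analysis

**Theorem 3 (Regret guarantees for Phased RLB).** *For any features and any $b>0$:*

*(a) On linear instances, $B\le CL^2(\sqrt{dT}+b)$.*

*(b) For every law $F$ as in Section 2, symmetric or not,*

$$R\le CL^2(\sqrt{NT}+b)+CL^4\,\frac{\bar D\,T}{b}.$$

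*(c) If $F$ is standard Gaussian and $b=\sqrt{dT/N}$, then at every scale $\sigma$ the expected regret is $\tilde O(\sqrt{dT}+\min\{\sigma T,\sqrt{NT}\})$.*

**Implication.** Taking $b=\bar D\sqrt{T/N}$ gives $R=\tilde O(\sqrt{NT})$ and $B=\tilde O(\sqrt{dT}+\bar D\sqrt{T/N})$. Conversely, suppose that $R\le\Lambda\sqrt{NT}$ and $T\ge C\Lambda^2\gamma^2N$. On the features of Theorem 1,

$$B\ge \frac{c\,D\sqrt{T/N}}{\Lambda\log^2N}.$$

Write $B^*$ for the least $B$ compatible with $R=\tilde O(\sqrt{NT})$, in the worst case over features. Here and below, $d\ge2$ and $T/N$ exceeds a suitable power of $\log T$. The classical bound $B\ge c\sqrt{dT}$ and (1) show that, for symmetric laws with $\gamma=\tilde O(1)$,

$$B^*=\tilde\Theta\big(\sqrt{dT}+D\sqrt{T/N}\big). \tag{2}$$

Robustness is therefore free exactly when $D=\tilde O(\sqrt{dN})$. Part (c) covers nearly linear models as well. There the usual factor $\sqrt d$ in front of the deviation disappears.

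## 7 Results for Specific Laws

The kurtosis of $F$ is $\mathbb E\xi^4/(\mathbb E\xi^2)^2$.

**Corollary 1 (Kurtosis multiplies the dimension).** *Let $\kappa\ge2$ and $D_\kappa=\min\{N,\sqrt{\kappa dN}\}$. Every $F$ with kurtosis at most $\kappa$ has $\bar D\le CD_\kappa\log N$. Some symmetric $F$ with kurtosis at most $\kappa$ has $\gamma\le1$ and $D\ge D_\kappa/2$. Hence, over this class,*

$$B^*=\tilde\Theta\big(\sqrt{\min\{\kappa d,N\}\,T}\big).$$

In particular, when $N\gg d^2$, the pair of rates $(d\sqrt T,\sqrt{NT})$ sought by GCG is attainable exactly for $\kappa=\tilde O(d)$.

**Corollary 2 (Student's $t$).** *For fixed $\nu>2$ degrees of freedom, $\gamma=O(1)$ and $D=\Theta(N^{2/\nu}d^{\min\{1/2,\,1-2/\nu\}})$. Hence*

$$B^*=\tilde\Theta\big(\sqrt{dT}\,(N/d)^{\max\{0,\ 2/\nu-1/2\}}\big).$$

For $\nu<4$, Theorem 1 then shows that $B=\tilde O(d\sqrt T)$ forces $R=\Omega(T)$ once $N$ exceeds $dT^{\nu/4}$ by a polylogarithmic factor. So the linear regret that GCG found for a single perturbed arm also occurs when every arm is perturbed by one fixed continuous law.

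**Corollary 3 (The threshold).** *If $\mathbb E\xi^4<\infty$, then Phased RLB with $b=\sqrt{dT}$ has $B=\tilde O(\sqrt{dT})$ and $R=\tilde O(\sqrt{NT})$, with constants depending on the kurtosis.*

*If $F$ is symmetric and $\mathbb E|\xi|^p=\infty$ for some $p<4$, then there are $a>0$ and infinitely many $N$ with the following property. For $d=2$, $T=N^3$ and suitable features, every algorithm has $B\ge N^a\sqrt{dT}$ or $R\ge N^a\sqrt{NT}$.*

The exponent four has a short explanation. The smallest deviation that matters is $h=\sqrt{N/T}$. A regret budget of $\sqrt{dT}$ buys $\sqrt{dN}/h^2$ pulls of arms with gap $h$. With that many pulls, the energy test detects a standard deviation of $h/N^{1/4}$. A fourth moment is what keeps the largest of $N$ deviations within about $N^{1/4}$ standard deviations.

## 8 Conclusion and Future Work

For random deviations, the separation assumed by RLB can be removed when the fourth moment is finite, and heavier tails have a polynomial cost. Our bounds leave logarithmic gaps, and a further factor $\gamma^2$ for laws dominated by very rare values. The lower bound is worst-case over features, so the trade-off for a given feature set remains open. The algorithm relies on deviations that are identically distributed and independent of the recorded features. It would be useful to know how much dependence can be allowed.

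---

## Appendix

We begin with the limit on adaptive tests. Nearly orthogonal Gaussian queries were used for a noiseless distinguishing problem by Aaronson and Ambainis (2015). The block decomposition in the proof is standard in compressed sensing (Candès, Romberg and Tao 2006).

**Lemma 1 (Adaptive tests of linearity).** *Let $x_1,\dots,x_{N-1}$ be unit vectors such that the Gram matrix of any $s$ or fewer of them has its eigenvalues in $[1/2,2]$. Let $\vartheta\sim\mathcal N(0,\tau^2I)$. Independently, let $v$ have i.i.d. symmetric coordinates with $|v_i|\le\rho$ and variance $\omega$.*

*A strategy makes $n$ adaptive pulls with standard Gaussian noise. Let $P_0$ and $P_1$ be the laws of its transcript when the means are $\langle x_i,\vartheta\rangle$ and $\langle x_i,\vartheta\rangle+v_i$, respectively. If $\lambda\ge10n/s+2/\tau^2$ and $\lambda\rho^2\le1/(8\log N)$, then*

$$\mathrm{KL}(P_1\|P_0)\le8\lambda n\omega^2+\lambda\rho^2 .$$

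*Proof.* By conditioning on its internal randomness, we may take the strategy to be deterministic. Let $Y_t$ be the rewards and $\mathcal F_t$ their filtration.

*Removing the parameter.* Given $v$ and $\mathcal F_{t-1}$, the vector $\vartheta$ is Gaussian. Its covariance is $\Sigma_t=(\tau^{-2}I+\sum_{u<t}x_{I_u}x_{I_u}^\top)^{-1}$, and its mean is $\Sigma_t\sum_{u<t}x_{I_u}(Y_u-v_{I_u})$. Put $\beta_{tu}=x_{I_t}^\top\Sigma_tx_{I_u}$ and

$$W_t=\frac{Y_t-\sum_{u<t}\beta_{tu}Y_u}{\sqrt{1+\beta_{tt}}},\qquad a_t=\frac{e_{I_t}-\sum_{u<t}\beta_{tu}e_{I_u}}{\sqrt{1+\beta_{tt}}},$$

where the $e_i$ are the standard basis vectors of $\mathbb R^{N-1}$. The $W_t$ generate the same filtration as the $Y_t$, and $a_t$ is $\mathcal F_{t-1}$-measurable. Given $v$ and $\mathcal F_{t-1}$, we have $W_t\sim\mathcal N(\langle a_t,v\rangle,1)$.

*The information matrix.* Let $J=\sum_ta_ta_t^\top$, which depends only on the sequence of arms pulled. Fix such a sequence, with pull counts $n_i$, and let $X$ have rows $x_{I_t}^\top$. The linear map $Y\mapsto W$ whitens $\mathcal N(0,I+\tau^2XX^\top)$. Hence, for $z\in\mathbb R^{N-1}$ and $z_I=(z_{I_t})_{t\le n}$,

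$$z^\top Jz=z_I^\top(I+\tau^2XX^\top)^{-1}z_I=\min_{\theta}\Big\{\sum_in_i(z_i-\langle x_i,\theta\rangle)^2+\frac{\|\theta\|^2}{\tau^2}\Big\}.$$

Taking $\theta=0$ gives $J_{ii}\le n_i$.

Next, sort the arms by decreasing $n_i$ and cut them into consecutive blocks $K_0,K_1,\dots$ of size $s$, the last possibly smaller. Let $\theta$ be the least-norm vector that interpolates $z$ on $K_0$. Then $\|\theta\|^2\le2\|z\|^2$. For $k\ge1$,

$$\max_{i\in K_k}n_i\le\frac1s\sum_{i\in K_{k-1}}n_i,\qquad\sum_{i\in K_k}(z_i-\langle x_i,\theta\rangle)^2\le2\|z\|^2+4\|\theta\|^2\le10\|z\|^2 .$$

Summing over the blocks shows that, on every sample path,

$$J\preceq\lambda I,\qquad\operatorname{tr}J\le n. \tag{3}$$

*From divergence to the posterior mean.* From now on, expectations are under the model that defines $P_1$. Let $m_t=\mathbb E[v\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the density of $W_t$ with respect to $\mathcal N(0,1)$ is

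$$f(y)=\mathbb E\big[e^{y\langle a_t,v\rangle-\langle a_t,v\rangle^2/2}\mid\mathcal F_{t-1}\big].$$

By Bayes' rule, $(\log f)'(W_t)=\langle a_t,m_t\rangle$. The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $\int f\log f\le\frac12\int((\log f)')^2f$, with both integrals against $\mathcal N(0,1)$. Combining it with the chain rule, conditional Jensen and (3) gives

$$\mathrm{KL}(P_1\|P_0)\le\frac12\sum_t\mathbb E\langle a_t,m_t\rangle^2\le\frac12\sum_t\mathbb E\langle a_t,m_n\rangle^2\le\frac\lambda2\,\mathbb E\|m_n\|^2. \tag{4}$$

*One coordinate.* Let $\tilde m_i=\mathbb E[v_i\mid\mathcal F_n,(v_k)_{k\ne i}]$. By Jensen, $\mathbb Em_{n,i}^2\le\mathbb E\tilde m_i^2$. Given the other coordinates, the likelihood of the value $v_i=y$ is proportional to $e^{yS-y^2J_{ii}/2}$, where

$$S=\sum_ta_{t,i}\Big(W_t-\sum_{k\ne i}a_{t,k}v_k\Big).$$

Let $\pi$ be the law of $v_i$. Since $\pi$ is symmetric,

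$$\tilde m_i=\frac{\int y\sinh(yS)\,e^{-y^2J_{ii}/2}\,\pi(dy)}{\int\cosh(yS)\,e^{-y^2J_{ii}/2}\,\pi(dy)} .$$

If $|S|\le1/\rho$, this gives $|\tilde m_i|\le e^{1/2}\sinh(1)\,\omega|S|\le2\omega|S|$. In all cases $|\tilde m_i|\le\rho$.

Write $S=v_iJ_{ii}+G$, where $G=\sum_ta_{t,i}(W_t-\langle a_t,v\rangle)$. The sum $G$ has conditionally Gaussian increments with total conditional variance $J_{ii}\le\lambda$. Therefore $\mathbb EG^2=\mathbb EJ_{ii}$ and $\mathbb P(|G|>y)\le2e^{-y^2/(2\lambda)}$. Also $(v_iJ_{ii})^2\le J_{ii}$ and $|v_iJ_{ii}|\le1/(2\rho)$. It follows that

$$\mathbb ES^2\le4\,\mathbb EJ_{ii},\qquad\mathbb P(|S|>1/\rho)\le2e^{-1/(8\lambda\rho^2)}\le2/N .$$

Thus $\mathbb E\tilde m_i^2\le16\omega^2\,\mathbb EJ_{ii}+2\rho^2/N$. Sum over $i$, and apply (3) and (4). ∎

## Proof of Theorem 1

Let $\ell=\log N$, and let $\eta>0$ be a small absolute constant.

Suppose first that $D<d\ell^2/\eta^2$. Use the standard basis of $\mathbb R^d$ as features, with repetitions. This is a $d$-armed Gaussian bandit, for which $B\ge\sqrt{(d-1)T}/27$ (Lattimore and Szepesvári 2020, Theorem 15.2). Then $R\ge B\ge cdT/B\ge c\eta^2DT/(B\ell^2)$, as required.

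From now on, assume $D\ge d\ell^2/\eta^2$. Since $D\le2N$, a small $\eta$ ensures that $N\ge200$.

**Construction.** There are unit vectors $x_1,\dots,x_{N-1}\in\mathbb R^{d-1}\times\{0\}$ that satisfy the Gram condition of Lemma 1 with an integer $s\ge\max\{1,cd/\ell\}$. This is the restricted isometry property of normalised random sign vectors (Baraniuk et al. 2008); when $d/\ell$ is bounded, $s=1$ suffices. Call these arms *ordinary*. Let $x_N$ be the last basis vector of $\mathbb R^d$. Set

$$h=\min\Big\{\frac1\gamma,\frac{\eta^2D}{B\ell^2}\Big\},\quad\sigma=\frac h{q_N},\quad u=\frac{h^2}D,\quad n=\Big\lfloor\frac{\eta}{u\ell^2}\Big\rfloor,\quad\tau^2=\frac{h^2}{256\,\ell}.$$

Then $\sigma M\le1$ and $h\le2$. We will show that $R\ge hT/1600$. Since $R\ge B$, we may assume that $B\le hT/1600$. By the definition of $D$,

$$(\sigma q_j)^2\le u\,w(j)\qquad(1\le j\le2N). \tag{5}$$

Draw $\theta=(\vartheta,\phi)$, where $\vartheta\sim\mathcal N(0,\tau^2I_{d-1})$ and $\phi$ is independent and uniform on $[h/4,h/2]$. Call $\theta$ *good* if $|\langle x_i,\theta\rangle|\le h/8$ for all $i<N$. A good $\theta$ is a legal parameter, and $\theta$ fails to be good with probability at most $2/N\le0.01$.

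Let $E$ be the event that $\mu_N\le h/2$ and that ordinary arms are pulled at most $\min\{n,T/2\}$ times in total. With no deviation and a good $\theta$, each such pull costs at least $h/8$. Markov's inequality therefore gives

$$\mathbb P_{\rm lin}(E^c)\le0.01+\frac{8B}{h(n+1)}+\frac{16B}{hT}\le0.02+8\eta\le0.03. \tag{6}$$

Represent the deviations as $\epsilon_i=\pm\sigma q_{1/V_i}$, with independent fair signs and independent $V_i$ uniform on $(0,1]$. The event that every $V_i$ exceeds $1/(2N)$ has probability at least $1/2$. Let $\mathbb P_{\rm dev}$ be the law conditioned on this event. The deviations remain i.i.d. under $\mathbb P_{\rm dev}$.

**Change of measure.** Regard $\mu_N$, the rewards of arm $N$ and the algorithm's own randomness as a seed. Stop the algorithm if it requests an $(n+1)$-th ordinary pull, and pad shorter runs to $n$ ordinary pulls. The event $E$ is determined by the seed and this transcript. We pass from $\mathbb P_{\rm lin}$ to $\mathbb P_{\rm dev}$ in three steps.

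*(i) Small deviations.* Give each ordinary arm a deviation $v_i$, distributed as $\epsilon_i$ conditioned on $V_i>1/d$. By (5), we may take $\rho^2=2ud$, and

$$\omega\le2\int_{1/d}^1\frac{u\sqrt d}{y}\,dy\le2u\ell\sqrt d .$$

Moreover, $10n/s\le C\eta/(ud\ell)$ and $2/\tau^2=512\ell/(uD)\le512\eta^2/(ud\ell)$. So we may take $\lambda=C\eta/(ud\ell)$, which gives $\lambda\rho^2=2C\eta/\ell$. For small $\eta$, Lemma 1 applies and bounds the divergence by a constant multiple of $\eta$.

*(ii) Large deviations.* Independently for each ordinary arm, let $\chi_i$ be Bernoulli with mean $\mathbb P_{\rm dev}(V_i\le1/d)$. Let $z_i$ be independent and distributed as $\epsilon_i$ conditioned on $1/(2N)<V_i\le1/d$. Replace $v_i$ by $z_i$ when $\chi_i=1$. The ordinary deviations now have their law under $\mathbb P_{\rm dev}$.

Condition on the seed and on $\vartheta,v,\chi,z$. By convexity and the chain rule, the divergence of the old transcript law from the new one is at most $\frac12\mathbb E\sum_in_i\chi_i(z_i-v_i)^2$. Here the counts $n_i$ are generated under the old law, so they are independent of $(\chi,z)$. Since $|v_i|\le|z_i|$, and $w(j)\le2j$ for $j\ge d$, this is at most

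$$2n\,\mathbb E[\chi_1z_1^2]\le4n\int_{1/(2N)}^{1/d}\frac{2u}y\,dy\le8nu\ell\le8\eta .$$

*(iii) The leader.* Replace $\mu_N=\phi$ by $\phi+\epsilon_N$. This changes the law of the seed, in total variation, by at most

$$\mathbb E_{\rm dev}\min\Big\{1,\frac{4|\epsilon_N|}h\Big\}\le\frac1{200}+\frac{4\sigma q_{200}}h\le\frac1{200}+4\sqrt{\frac{200+d}D}\le\frac1{200}+C\eta .$$

For small $\eta$, Pinsker's inequality shows that each of the three steps changes the probability of $E$ by at most $0.01$. With (6), we obtain $\mathbb P_{\rm dev}(E^c)\le0.06$.

**Regret.** Under $\mathbb P_{\rm dev}$, each ordinary arm independently has $\epsilon_i\ge h$ with probability at least $1/(4N)$. So some ordinary arm does with probability at least $0.2$. With probability at least $0.13$, this happens, $E$ holds and $\theta$ is good. Arm $N$ then has gap at least $3h/8$ and is pulled at least $T/2$ times. Removing the conditioning,

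$$R\ge\mathbb E\big[\mathrm{Reg}\cdot\mathbf 1\{\theta\text{ good}\}\big]\ge\frac{0.13}2\cdot\frac{3hT}{16}\ge\frac{hT}{100}.\qquad∎$$

## Proof of Theorem 2

Take $x_1=-1$, $x_2=1$, $x_i=1-1/T$ for $i\ge3$, and $\theta=1$.

OFUL never pulls an arm $i\ge3$. To see this, let $[\theta_-,\theta_+]$ be its confidence interval, where $\theta_-<\theta_+$. Arm $i$ has index $(1-1/T)\theta_+$. This is below the index of arm 2 if $\theta_+>0$, and below the index of arm 1 otherwise.

If $k\ge T^{2/3}/4$, the initial pulls of arm 1 give $R\ge B\ge T^{2/3}/2$.

Otherwise take $\sigma=T^{-1/3}$, which is allowed because $M^2\le C\log N$. With probability at least $c$, we have $|\epsilon_1|,|\epsilon_2|\le\sigma/2$ and $\epsilon_3\ge\sigma$. For such $\epsilon$, the divergence between the law of the test data and its law at $\epsilon=0$ is at most $k\sigma^2/4\le1/16$. By Pinsker's inequality, RLB selects OFUL with probability at least $1/4$. It then loses at least $\sigma/2-1/T\ge\sigma/4$ in every round. ∎

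## Auxiliary Lemmas for the Upper Bound (Theorem 3)

A completed phase $r$ takes at least $4^r$ pulls, so at most $L$ phases begin. We analyse a *virtual run* that executes $L$ phases, ignoring both alarms and the horizon. The real run agrees with it until it switches to UCB or reaches time $T$.

For $a\in A_r'$, call $\epsilon_a-\langle\alpha_a,\epsilon_{S_r}\rangle$ the *residual* of $a$. Let $Z_r$ be the largest absolute residual, with $Z_r=0$ if $A_r'$ is empty. The *energy* of a group $G$ is $W=\|\Pi\epsilon_G\|^2$.

**Lemma 2.** *There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c\mid\epsilon)\le T^{-4}$, on which the following hold in every phase.*

*(a) Every active arm has $|\hat\mu_a-\mu_a|\le\Delta_r+Z_r$.*

*(b) A residual test is silent if all its residuals are at most $t_g$ in absolute value. It raises an alarm if one exceeds $5t_g$ in absolute value.*

*(c) An energy test is silent if $W\le t_*$. It raises an alarm if $W>13t_*$.*

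*Proof.* A sub-Gaussian variable with variance proxy $v$ exceeds $\sqrt{Lv}$ in absolute value with probability at most $2e^{-L/2}$. We apply this, conditionally on $\epsilon$ and the past, to at most $CL^2N$ noise terms. For large $C_0$, a union bound gives the stated probability.

In (a), the noise has proxy at most $\Delta_r^2/L$, because $\|\alpha_a\|\le1$. In (b), it has proxy at most $2(g+d)/n_r$, so it is at most $\sqrt2\,t_g$ in absolute value.

In (c), let $e,e'$ be the two noise vectors. Their coordinates have proxy $v=d/n_r$. The statistic equals

$$W+\langle\Pi\epsilon_G,e+e'\rangle+\langle\Pi e,e'\rangle .$$

In absolute value, the second term is at most $\sqrt{2WLv}\le W/2+t_*$. Bounding each coordinate of $e$ and then conditioning on $e$, the third is at most $\|e\|\sqrt{Lv}\le\sqrt2\,t_*$. So the statistic is within $W/2+2.5\,t_*$ of $W$. ∎

**Lemma 3.** *Given $A_r$, the deviations $(\epsilon_a)_{a\in A_r}$ are i.i.d. with their original law. Moreover, $\mathbb E[Z_r^2\mid A_r]\le CL\sigma^2M^2\le CL$.*

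*Proof.* Attach to each arm a record of its deviation and of all the rewards it would return in Step 3. These records are independent. In the virtual run, $A_r$ is computed by opening the records of $S_1,\dots,S_{r-1}$ in turn, and each $S_u$ is determined by the records already opened. No record in $A_r$ has been opened. This proves the first claim.

For the second, note that $Z_r\le\max_{a\in A_r}|\epsilon_a|+\max_a|\langle\alpha_a,\epsilon_{S_r}\rangle|$. The deviations are centred, so inserting independent random signs in the second term costs at most a factor 4 in its second moment. Given $\epsilon$, each signed sum is sub-Gaussian with proxy $\max_{s\in S_r}\epsilon_s^2$. The maximum of at most $N$ such sums has second moment at most $C\log N\cdot\max_{s\in S_r}\epsilon_s^2$. ∎

The next lemma shows that silent tests control the whole pool, including the arms they never pulled.

**Lemma 4.** *Let $\mathcal S_r$ be the event that $\mathcal G$ holds and phase $r$ raises no alarm. Then*

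$$\mathbb E\big[Z_r\mathbf 1\{Z_r>\delta_r\}\mathbf 1_{\mathcal S_r}\big]\le CL^3\bar D/b+C/T .$$

*Proof.* Condition on $A_r$. Write $K=|A_r|$ and $n=n_r$, and let $Y$ be the variable inside the expectation. We may assume that $K>2dL$, since otherwise $Z_r=0$. Because $\delta_r=b/n$, we have $Y\le(n/b)Z_r^2\mathbf 1_{\mathcal S_r}$. By Lemma 3,

$$\mathbb EY\le CLn\sigma^2M^2/b\le CLn/b. \tag{7}$$

If $n\ge K$, then a residual test with $K\le g<2K$ covers all of $A_r'$. On $\mathcal S_r$, this gives $nZ_r^2\le25L(g+d)\le75LK$. Using (7) when $n<K$, we find in both cases that

$$\mathbb EY\le CLK/b\le CLN/b. \tag{8}$$

Now fix an admissible pair $(j,q)$. We claim that $\mathbb EY\le CL^3w(j)(1+M^2/q^2)/b+C/T$. Since $j\le w(j)$, three cases are immediate.

- If $K<3d+jL$, then $K<2jL$, because $K>6d$. Apply (8).
- If $n<jL$, apply the second bound in (7).
- If $n\sigma^2q^2\le2500L^2w(j)$, apply the first bound in (7).

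Suppose that none of these holds. We show that $\mathbb P(\mathcal S_r)\le e^{-L/384}$. For large $C_0$ this is at most $T^{-4}$, and Cauchy–Schwarz with Lemma 3 then gives $\mathbb EY\le C/T$.

*Case 1: $j+d\le2w(j)$.* A residual test with $jL\le g<2jL$ is run, and it covers at least $jL$ arms. Admissibility implies that $\mathbb P(|\epsilon_a-z|\ge\sigma q/2)\ge1/(4j)$ for every real $z$. Condition on $\epsilon_{S_r}$. With probability at least $1-e^{-L/4}$, some tested residual is at least $\sigma q/2$ in absolute value. Since

$$t_g^2\le4L^2w(j)/n<\sigma^2q^2/625,$$

this raises an alarm on $\mathcal G$.

*Case 2: $j+d>2w(j)$.* Then $j<d$ and $w(j)=j\sqrt d$. Fix a group $G$. Since $\operatorname{tr}\Pi\ge d$ and $\Pi_{aa}\le1$, at least $2d/3$ of its arms have $\Pi_{aa}\ge1/4$.

Let $\epsilon'$ be an independent copy of $\epsilon_G$, and put $z=\epsilon_G-\epsilon'$. The number of these arms with $|z_a|\ge\sigma q$ is binomial, with mean at least $d/(3j)\ge1/3$. By the Paley–Zygmund inequality, it is at least $d/(6j)$ with probability at least $1/16$.

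Given the magnitudes $|z_a|$, the signs of $z$ are independent and fair. So $\|\Pi z\|^2$ has conditional mean $m=\sum_a\Pi_{aa}z_a^2$. Its conditional variance is at most $2m^2$, because $\Pi_{aa'}^2\le\Pi_{aa}\Pi_{a'a'}$. By Paley–Zygmund again, it is at least $m/2$ with conditional probability at least $1/12$. Hence

$$\mathbb P\Big(\|\Pi z\|^2\ge\frac{d\sigma^2q^2}{48j}\Big)\ge\frac1{192},\qquad\text{and so}\qquad\mathbb P\Big(W\ge\frac{d\sigma^2q^2}{192j}\Big)\ge\frac1{384},$$

by the triangle inequality. The last threshold exceeds $13t_*$, because $n\sigma^2q^2>2500Lj\sqrt d$. The $L$ groups are independent, so $\mathbb P(\mathcal S_r)\le e^{-L/384}$.

Finally, take the infimum over $(j,q)$ and combine it with (8). ∎

## Proof of Theorem 3

Let $\mu_r^*$ be the largest mean among the arms active in phase $r$, and put $Z_r'=Z_r\mathbf 1\{Z_r>\Delta_r\}$. On $\mathcal G$, we claim that

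$$\mu_{r+1}^*\ge\mu_r^*-2Z_r',\qquad\text{and every survivor has}\qquad\mu_a\ge\mu_r^*-8\Delta_r-2Z_r' .$$

By Lemma 2(a), every survivor has $\mu_a\ge\mu_r^*-6\Delta_r-2Z_r$, which gives the second inequality. If $Z_r\le\Delta_r$, the best active arm survives. If it is deleted, the empirical leader has mean at least $\mu_r^*+2\Delta_r-2Z_r$. This gives the first inequality.

Thus arms active in phase $r\ge2$ have gaps at most $16\Delta_r+2\sum_{u<r}Z_u'$. In phase 1, all gaps are at most $2+2\|\epsilon\|_\infty$. In the real run, phase $r$ lasts at most

$$T_r=\min\big\{T,\ C(dL^2/\Delta_r^2+Lb/\Delta_r)\big\}$$

rounds, so $\Delta_rT_r\le CL(\sqrt{dT}+b)$. A phase is reached only if all earlier phases were silent. The event $\mathcal G^c$ contributes at most $4T^{-3}$ to the expected regret. Therefore the expected regret before any switch is at most

$$CL^2(\sqrt{dT}+b)+2T\sum_{r\le L}\mathbb E[Z_r'\mathbf 1_{\mathcal S_r}]. \tag{9}$$

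After a switch, UCB has expected regret at most $8\sqrt{NT\log T}$ plus three times the sum of the gaps (Lattimore and Szepesvári 2020, Theorem 7.2). Averaged over $\epsilon$, this is at most $C\sqrt{LNT}$.

(a) If $\sigma=0$, all residuals and energies vanish. No alarm occurs on $\mathcal G$, and the sum in (9) is zero.

(b) We have $Z_r'\le\sqrt{N/T}+Z_r\mathbf 1\{Z_r>\delta_r\}$. Insert Lemma 4 into (9), and add the regret of UCB.

(c) Let $\delta=\sqrt{N/T}$. The pair $(1,1/2)$ is admissible, so $\bar D\le C\sqrt d\log N$. Part (b) then gives regret $\tilde O(\sqrt{NT})$, which suffices when $\sigma>\delta/2$.

Now let $\sigma\le\delta/2$. Since $n_r\le\sqrt d/\delta^2$, we have $t_g^2\ge L\delta^2$ and $t_*\ge Ld\delta^2$. Given $A_r$, each residual is a centred Gaussian with variance at most $2\sigma^2$. So, outside an event of probability $T^{-4}$, every $Z_r$ is at most $\sigma\sqrt{2L}$, and $\|\epsilon\|_\infty\le\sigma\sqrt L$. In that case $Z_r\le t_g$ and $W\le t_*$, so no alarm occurs on $\mathcal G$. The exceptional event contributes $O(1)$ by Cauchy–Schwarz. By Lemma 3, the second term of (9) is $\tilde O(\sigma T)$. ∎

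## Proofs of Corollaries 1–3

**Corollary 1.** For the upper bound, we may assume that $\kappa\le N$ and $\mathbb E\xi^2=1$. Then $M^2\le(N\,\mathbb E\xi^4)^{1/2}\le\sqrt{\kappa N}$.

The variable $X=(\xi_1-\xi_2)^2$ has $\mathbb EX=2$ and $\mathbb EX^2\le8\kappa$. Values below $1/2$ and values above $16\kappa$ each contribute at most $1/2$ to $\mathbb EX$. The remaining range is covered by at most $k=\log_2(64\kappa)$ intervals $[t,2t)$ with $1/2\le t\le16\kappa$. For one of them, $2t\,\mathbb P(X\ge t)\ge1/k$. So $(tk,\sqrt t)$ is admissible, and

$$\bar D\le k\sqrt d\,(t+M^2)\le17k\sqrt{\kappa dN}.$$

The single choice $b=D_\kappa\sqrt{T/N}$ now serves the whole class.

For the lower bound, let $\xi$ be symmetric, with $|\xi|=H=((\kappa-1)N)^{1/4}$ with probability $1/N$ and $|\xi|=1$ otherwise. Its kurtosis is at most $\kappa$, and $M\le H=q_N$. Moreover,

$$D=\min\{\sqrt d\,H^2,\ w(N)\}\ge D_\kappa/2 .$$

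Apply (2). ∎

**Corollary 2.** Constants here depend on $\nu$. The tail of the $t$ law gives $q_j\le Cj^{1/\nu}$ for $j\ge1$, $q_j\ge cj^{1/\nu}$ for $j\ge2$, and $M\le CN^{1/\nu}$. So $\gamma=O(1)$. Since $j+d\ge j^{2/\nu}d^{1-2/\nu}$,

$$w(j)\,j^{-2/\nu}\ge\min\{\sqrt d,\ d^{1-2/\nu}\}.$$

One of $j=2$ and $j=d$ attains this bound up to a constant. This gives $D$, and (2) gives $B^*$. ∎

**Corollary 3.** The first statement follows from Theorem 3 and the bound on $\bar D$ in Corollary 1.

For the second, note that $p>2$, since the variance is finite. Fix $p'\in(p,4)$ and let $f(k)=q_{2^k}2^{-k/p'}$. This sequence is unbounded, since otherwise $\mathbb E|\xi|^p=\int_0^1q_{1/y}^p\,dy$ would be finite. Finite variance gives $f(k)=O(2^{k/2})$.

Start from any $k$ at which $f$ sets a positive record, and increase $k$ as long as $f(k+1)>2f(k)$. The growth bound forces this to stop. Hence infinitely many $k$ satisfy $f(k)>0$ and $f(i)\le2f(k)$ for all $i\le k+1$.

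For such a $k$, let $N=2^k$. Rounding $j$ up to a power of two gives $q_j^2\le8q_N^2(j/N)^{2/p'}$ for $1\le j\le2N$. Since $w(j)\ge j$, we get $D\ge N^{2/p'}/8$. Also $\gamma=O(\sqrt N)$.

With $T=N^3$, Theorem 1 now gives one of the two bounds

$$\frac R{\sqrt{NT}}=\Omega(\sqrt N),\qquad\frac B{\sqrt{dT}}\cdot\frac R{\sqrt{NT}}=\Omega\Big(\frac{N^{2/p'-1/2}}{\log^2N}\Big).$$

Any $a$ with $0<a<1/p'-1/4$ therefore works for all sufficiently large such $N$. ∎
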